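\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cmp}{\mathsf{cmp}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\title{Lexicographic Payoff Functions\\ for $\omega$-Automatic Total Preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graph game, a player's preference can be given by an automaton that compares pairs of plays. We prove that every total preorder accepted by a deterministic parity automaton with $n$ states is the lexicographic order on at most $(n+1)/2$ real payoffs, and that this bound is optimal. Each payoff is an expected discounted sum, produced by a finite Markov chain that reads the play with $\omega$-regular lookahead. The least number of real payoffs, even among arbitrary functions, is computable and is attained by payoffs of this form. In particular, it is decidable whether an $\omega$-automatic total preorder has a utility function. We also prove that all the cuts of such a preorder form an $\omega$-automatic family. Hence every $\omega$-automatic linear order has an $\omega$-automatic Dedekind completion.
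\end{abstract}

\section{Introduction}

In a \emph{game on a graph}, several players move a token along the edges of a finite graph, and each of them evaluates the resulting infinite play. Such games model reactive systems whose components have their own goals, and rational behavior is described by Nash equilibria (NEs) or subgame perfect equilibria (SPEs). Plays are traditionally evaluated by a \emph{payoff function}, such as a parity objective or a discounted sum.

Equilibria in pure strategies only depend on how plays compare. A recent line of work therefore replaces payoff functions by \emph{$\omega$-automatic preference relations}, given by automata that read two plays synchronously~\cite{BGR25,BFGR26}. For the subclass of $\omega$-recognizable relations, one can translate back: such a relation amounts to finitely many payoffs, each obtained on an $\omega$-regular set of plays. Bruy\`ere, Grandmont, Meunier, and Raskin~\cite{BGMR26} take this description as the basis of their study of SPEs, and leave the $\omega$-automatic case as future work.

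This raises a basic question about the larger framework. Which preferences can an automaton express, and do they still come from payoffs? We answer it for \emph{total preorders}, the complete and transitive preferences of classical game theory. One real payoff cannot always suffice, since the lexicographic plane has no utility function~\cite{Debreu54}. We show that finitely many lexicographic priorities always do.

\paragraph{Contributions.}
The \emph{dimension} of a total preorder is the least number of real functions whose lexicographic comparison gives the preorder. Our main result, Theorem~\ref{thm:main}, states that the dimension of an $\omega$-automatic total preorder is finite and computable. It is at most $(n+1)/2$ for a deterministic parity automaton with $n$ states, and this bound is reached for every odd $n$. Moreover, an optimal representation can be computed, in which each payoff is an expected discounted sum defined by a finite Markov chain with $\omega$-regular lookahead. Thus, whenever such a preorder has any utility function, it has a finite-state one.

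The proof locates a play among the finite modifications of a reference word. If several inequivalent plays have the same location, we choose a new reference among them and repeat. A shuffle argument on four words shows that this process stops after a bounded number of rounds, whatever the references. The process also describes arbitrary cuts of the preorder by single infinite words (Theorem~\ref{thm:cuts}). It follows that, when all players have $\omega$-automatic total preorders, finitely many threshold words determine the SPE outcomes. We do not compute these thresholds, and we do not settle the decidability question for SPEs raised in~\cite{BGMR26}.

\paragraph{Related Work.}
Bansal, Chaudhuri, and Vardi~\cite{BCV22} study the opposite direction, namely which classical payoffs can be compared by automata. The closest result in our direction is due to Harrington, Marker, and Shelah~\cite{HMS88}: every Borel total preorder has a lexicographic representation in $\{0,1\}^\alpha$ for some countable ordinal $\alpha$. The resulting hierarchy is studied in~\cite{LSR90}. Their theorem covers $\omega$-automatic preorders, but gives neither a finite dimension nor an algorithm, and Borel orders can have infinite dimension. A finite lexicographic representation is known for linear orders definable in o-minimal structures~\cite{Ram13}.

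Linear orders that are automatic over finite words have finite condensation rank~\cite{KRS05}. These orders are countable, so their dimension is at most one. Over infinite words, Kuske~\cite{Kuske10} shows that an uncountable $\omega$-automatic linear order contains a copy of the lexicographic Cantor set. We borrow the technique of shuffling words along a common Ramsey factorization from the work on cardinality quantifiers~\cite{KL08,KRB08}. We also use the Myhill--Nerode construction for automata with advice~\cite{KRSZ12}, and the classical idea of building a utility by weighting a countable separating set.

\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} gives the definitions and states the results. Section~\ref{sec:cells} decomposes a preorder into cells. Section~\ref{sec:payoffs} computes the dimension and an optimal representation, and Section~\ref{sec:bound} bounds the dimension. Section~\ref{sec:cuts} treats cuts and SPEs. We close with some open questions.

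\section{Preliminaries}\label{sec:prelim}

In this section, we fix notation, define the payoff functions that we use, and state our two theorems.

\paragraph{Words and Automata.}
Let $V$ be a finite alphabet, for instance the vertex set of an arena. For $x=x_0x_1\dots\in V^\omega$, we write $x[s,t)=x_s\dots x_{t-1}$ and $x[t,\infty)=x_tx_{t+1}\dots$. A \emph{variant} of $x$ is a word that differs from $x$ at finitely many positions. The variants of $x$ are the words $h\cdot x[|h|,\infty)$ with $h\in V^*$, so there are countably many of them.

A deterministic parity automaton (DPW) has priorities on its transitions, and accepts if the largest priority seen infinitely often is even. Priorities on states are a special case. A relation between infinite words is \emph{$\omega$-automatic} if it is accepted by a DPW reading them synchronously. A function is $\omega$-automatic if its graph is. A finite word $h$ is encoded as $h\#^\omega$. The $\omega$-automatic relations are effectively those definable in the monadic second-order logic of $(\mathbb N,<)$, which is decidable~\cite{Buchi62}. We may thus define them using Boolean operations and quantifiers over words and positions.

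The \emph{sections} of a binary relation $R$ are the sets $R_p=\{y\mid (p,y)\in R\}$. We use two known facts.

\begin{fact}[Uniformization \cite{Siefkes75,Rabinovich07}]\label{fact:unif}
From an $\omega$-automatic relation $R$, one can compute an $\omega$-automatic function $f$ such that $f(p)\in R_p$ whenever $R_p\neq\varnothing$.
\end{fact}

\begin{fact}[Countability \cite{KL08,KRB08}]\label{fact:count}
From an $\omega$-automatic relation $R$, one can compute $C\geq1$ with the following property. For every $p$, the section $R_p$ is countable if and only if there are $C$ words such that each word of $R_p$ is a variant of one of them. In particular, the set of such $p$ is effectively $\omega$-regular.
\end{fact}

\paragraph{Preferences and Payoffs.}
A \emph{total preorder} $\preceq$ on $V^\omega$ is a transitive relation for which any two words are comparable. We write $x\sim y$ if $x\preceq y\preceq x$, and $x\prec y$ if $y\not\preceq x$. Let $\cmp(x,y)\in\{\prec,\sim,\succ\}$ be the relation that holds between $x$ and $y$. A set $I$ is \emph{convex} if $x\preceq y\preceq x'$ with $x,x'\in I$ implies $y\in I$. A word outside a convex set is strictly below all its elements or strictly above all of them. A \emph{cut} is a downward closed subset of $V^\omega$.

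A function $u:V^\omega\to\R^d$ \emph{represents} $\preceq$ if, for all $x$ and $y$,
\[
x\preceq y\iff u(x)\leq_{\lex}u(y).
\]
The \emph{dimension} $\dim(\preceq)$ is the least $d\geq0$ for which such a function exists, and is infinite if there is none. No regularity is required of $u$. A \emph{utility function} is a representation with $d=1$.

Fix any rational discount factor $\lambda\in(0,1)$. A \emph{Markov payoff function} is given by:
\begin{itemize}
\item an $\omega$-automatic function $g:V^\omega\to\Gamma^\omega$, called the \emph{lookahead};
\item a finite set $\Xi$ with an initial state $\xi_0$, and a rational stochastic $\Xi\times\Xi$ matrix $M_\gamma$ for each $\gamma\in\Gamma$;
\item a weight function $\wt:\Xi\times\Gamma\to\mathbb Q$.
\end{itemize}
If $g(x)=\gamma_0\gamma_1\dots$, draw each $\xi_{t+1}$ from row $\xi_t$ of $M_{\gamma_t}$. The payoff of $x$ is the real number
\[
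\mathbb E\Big[\sum_{t\geq0}\lambda^t\,\wt(\xi_t,\gamma_t)\Big].
\]
With one state and $\gamma_t=(x_t,x_{t+1})$, this is the usual discounted sum. If $x$ is ultimately periodic, so is $g(x)$, and the payoff is a computable rational.

\begin{example}\label{ex:tracks}
An $\omega$-recognizable total preorder has finitely many classes, so its dimension is at most one. For higher dimensions, let $V=\{0,1\}^{m+1}$ and view a word as $m+1$ binary tracks. The preorder $\preceq_m$ compares the first tracks lexicographically, then the second tracks in case of a tie, and so on up to track $m$. If these tracks are all equal, it prefers to have infinitely many $1$s on track $m+1$. We will see that $\preceq_m$ has dimension $m+1$.
\end{example}

\begin{example}
Totality cannot be dropped from our results. Inclusion up to a finite set is an $\omega$-automatic preorder on $\{0,1\}^\omega$ with a strictly increasing chain of length $\omega_1$. There is no such chain in $(\R^d,\leq_\lex)$, because each coordinate in turn would be eventually constant. So this preorder has no strictly increasing map into any $\R^d$.
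\end{example}

\paragraph{Studied Problems and Results.}
Given a DPW that accepts a total preorder, we ask for its dimension and for a representation of that dimension. Our main result solves both problems. It is proved in Sections~\ref{sec:cells}--\ref{sec:bound}.

\begin{theorem}\label{thm:main}
Let $\preceq$ be a total preorder on $V^\omega$ accepted by a DPW with $n$ states.
\begin{enumerate}
\item The dimension $d$ of $\preceq$ is finite and computable.
\item One can compute $d$ Markov payoff functions that together represent $\preceq$.
\item We have $d\leq(n+1)/2$. For every odd $n$, some such preorder reaches this bound.
\end{enumerate}
\end{theorem}

A preorder may have uncountably many cuts that are not determined by any single word of $V^\omega$. Our second result, proved in Section~\ref{sec:cuts}, shows that one automaton describes them all.

\begin{theorem}\label{thm:cuts}
From a DPW accepting a total preorder on $V^\omega$, one can compute an $\omega$-automatic relation whose sections are exactly the cuts of this preorder.
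\end{theorem}

An \emph{$\omega$-automatic linear order} is the quotient of an $\omega$-automatic total preorder on a nonempty $\omega$-regular set $L$. We can make all words outside $L$ equivalent to one ultimately periodic word of $L$, which does not change the quotient. Both theorems thus apply. Since the Dedekind completion is a definable set of cuts ordered by inclusion, we get the following.

\begin{corollary}
Every $\omega$-automatic linear order embeds in $(\R^d,\leq_\lex)$ for some finite $d$, and its Dedekind completion is effectively $\omega$-automatic.
\end{corollary}

From now on, we fix a total preorder $\preceq$ and a DPW $\A$ that accepts it, with a state set $Q$ of size $n$.

\section{Decomposition into Cells}\label{sec:cells}

In this section, we build a tree of convex sets of finite height, whose leaves are the $\sim$-classes. We call a set \emph{trivial} if it is a single $\sim$-class.

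\begin{proposition}\label{prop:cells}
One can compute $N$ and $\omega$-automatic functions $r_0,\dots,r_N:V^\omega\to V^\omega$ with the following properties. Call each nonempty set $r_j^{-1}(r)$ a \emph{cell} of \emph{level} $j$, with \emph{reference} $r$.
\begin{enumerate}
\item[(C1)] The only cell of level $0$ is $V^\omega$. Every cell is convex and contains its reference. Every cell of level $j<N$ is a union of cells of level $j+1$, called its \emph{children}.
\item[(C2)] Two words $x,y$ of a cell of level $j<N$ with reference $r$ are in the same child if and only if $\cmp(z,x)=\cmp(z,y)$ for every variant $z$ of $r$.
\item[(C3)] Every cell of level $N$ is trivial.
\end{enumerate}
\end{proposition}

\subsection{Shuffling Four Words}

Let $h,h'$ be nonempty finite words of equal length. The \emph{profile} of $(h,h')$ records, for each $q\in Q$, the last state and the largest priority of the run of $\A$ from $q$ on $(h,h')$, and the same data for $(h',h)$. Profiles form a finite computable semigroup $S$ under concatenation. Exchanging the two words maps a profile $s$ to a profile $\bar s$.

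If a pair $(x,y)$ is cut into factors with profiles $s_0,s_1,\dots$, then $\cmp(x,y)$ depends only on this sequence. We denote it by $\langle s_0s_1\cdots\rangle$. Grouping consecutive profiles does not change this value. Replacing every $s_k$ by $\bar s_k$ exchanges $\prec$ and $\succ$.

By Ramsey's theorem, every finite family of words has a \emph{common factorization} $0=t_0<t_1<\cdots$ with the following property. Each ordered pair of words of the family has one profile $s$ on $[0,t_1)$ and one profile $e$ on all the segments $[t_k,t_{k+1})$ with $k\geq1$, where $se=s$ and $ee=e$. We call $(s,e)$ the \emph{type} of the pair.

The next lemma says that, in a homogeneous family, exchanging the tails of two words does not change their comparison.

\begin{lemma}\label{lem:tails}
Suppose that, in a common factorization of $w_0,w_1,w_2,w_3$, all pairs $(w_i,w_j)$ with $i<j$ have the same type $(s,e)$. Then $\langle s\,\bar e^{\,\omega}\rangle=\langle s\,e^\omega\rangle$.
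\end{lemma}

\begin{proof}
For $f\in\{0,1,2,3\}^\omega$, let $w[f]$ be the word that agrees with $w_{f_k}$ on $[t_k,t_{k+1})$ for every $k$. Let $y=w[1(03)^\omega]$. For $i,j\in\{1,2\}$, let $x_i=w[0\,i^\omega]$ and $z_j=w[2\,j^\omega]$.

The pair $(x_i,y)$ has profile sequence $s(\bar ee)^\omega$, and $(y,z_j)$ has profile sequence $s(e\bar e)^\omega$. As $se=s$, grouping the first two terms of the second sequence gives the first one. Hence $\cmp(x_i,y)=\cmp(y,z_j)=\kappa$, for some $\kappa$ that does not depend on $i,j$. Each of $\prec,\sim,\succ$ is transitive, so $\cmp(x_i,z_j)=\kappa$. It remains to note that $(x_1,z_2)$ has profile sequence $se^\omega$, and $(x_2,z_1)$ has profile sequence $s\bar e^{\,\omega}$.
\end{proof}

\begin{lemma}\label{lem:capture}
One can compute $N$ such that, for all words $w_0,\dots,w_{N-1}$, there are $i<j<l$ and a variant $z$ of $w_i$ with $w_j\preceq z\preceq w_l$ or $w_l\preceq z\preceq w_j$.
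\end{lemma}

\begin{proof}
Choose $N$ such that every coloring of the pairs of an $N$-element set with $|S|^2$ colors has a monochromatic subset of size four. Take a common factorization of the words, and color each pair $i<j$ by the type of $(w_i,w_j)$. After renaming, $w_0,w_1,w_2,w_3$ satisfy the hypothesis of Lemma~\ref{lem:tails}. The word $z=w_2[0,t_1)\cdot w_0[t_1,\infty)$ is a variant of $w_0$, and
\[
\cmp(w_1,z)=\langle s\,\bar e^{\,\omega}\rangle=\langle s\,e^\omega\rangle=\cmp(z,w_3).
\]
So $z$ lies between $w_1$ and $w_3$.
\end{proof}

\subsection{Construction of the Cells}

All words of a cell must be assigned the same reference. To achieve this, we first give each cell a canonical name.

Let $L\subseteq V^*$. Two words $h,h'$ of equal length are \emph{$L$-equivalent} if $hh''\in L\Leftrightarrow h'h''\in L$ for all $h''\in V^*$. We say that $L$ has \emph{width} at most $k$ if there are at most $k$ classes of each length. In this case, number the classes of each length in the lexicographic order of their least elements. The \emph{table} of $L$ is the infinite word whose letter at position $t$ records:
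\begin{itemize}
\item for each class of length $t$ and each $v\in V$, the class obtained by appending $v$;
\item which classes of length $t$ are contained in $L$.
\end{itemize}
The alphabet of the table depends only on $k$ and $V$. The table determines $L$, and the relation ``$h$ belongs to the language described by the table $\tau$'' is $\omega$-automatic.

\begin{lemma}\label{lem:table}
Let $R\subseteq V^\omega\times V^*$ be accepted by a DPW with $k$ states. Then every section $R_x$ has width at most $k$, and the function that maps $x$ to the table of $R_x$ is effectively $\omega$-automatic.
\end{lemma}

\begin{proof}
Two words of length $t$ are $R_x$-equivalent if the DPW reaches the same state when reading each of them with $x[0,t)$. This bounds the width. The relation of $R_x$-equivalence is definable from $x$. Hence so is the property ``$h$ is in the $i$-th class of its length'', for each $i\leq k$. These properties and $R$ define every letter of the table.
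\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cells}]
Take $N$ from Lemma~\ref{lem:capture}, and let $r_0$ be constant, with an ultimately periodic value. Given $r_j$, let $\nu(x)$ be the triple formed by $r_j(x)$ and the tables of the two languages
\[
\{h\mid h\cdot r_j(x)[|h|,\infty)\preceq x\}\qquad\text{and}\qquad\{h\mid h\cdot r_j(x)[|h|,\infty)\prec x\}.
\]
By Lemma~\ref{lem:table}, $\nu$ is $\omega$-automatic. We have $\nu(x)=\nu(y)$ if and only if $r_j(x)=r_j(y)$ and every variant of this word compares in the same way with $x$ and with $y$. By Fact~\ref{fact:unif}, there is an $\omega$-automatic function $f$ such that $\nu(f(p))=p$ for every $p$ in the range of $\nu$. Set $r_{j+1}=f\circ\nu$.

Then (C2) holds, and each cell of level $j+1$ contains its reference and lies in a cell of level $j$. For convexity, suppose that $x\preceq y\preceq x'$ with $x,x'$ in the same cell of level $j+1$. By induction, $y$ is in the same cell of level $j$ as $x$. A word that compares in the same way with $x$ and $x'$ also compares in that way with $y$. This proves (C1).

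For (C3), suppose that some cell $I_N$ of level $N$ is not trivial. Let $I_0\supseteq\dots\supseteq I_N$ be its chain of ancestors, and let $w_j$ be the reference of $I_j$. Lemma~\ref{lem:capture} gives $i<j<l$ and a variant $z$ of $w_i$ between $w_j$ and $w_l$. Both $w_j$ and $w_l$ belong to the convex set $I_{i+1}$, so $z\in I_{i+1}$. By (C2), every $x\in I_{i+1}$ satisfies $\cmp(z,x)=\cmp(z,z)$, that is, $x\sim z$. Hence $I_{i+1}$ is trivial, and so is $I_N$, a contradiction.
\end{proof}

In the sequel, a cell is always considered together with its level, and it counts among its own descendants. We write $I_j(x)$ for the cell of level $j$ that contains $x$.

\section{Optimal Payoff Functions}\label{sec:payoffs}

In this section, we prove the first two items of Theorem~\ref{thm:main}. One payoff per level would give a representation, but usually not an optimal one. We therefore merge the levels at which only countably many cells matter.

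The \emph{rank} of a cell $I$ is defined from level $N$ upwards. If $I$ is trivial, then $\rk(I)=0$. Otherwise, $\rk(I)$ is the least $k\geq1$ such that all children of $I$ have rank at most $k$ and only countably many of them have rank $k$. Ranks are at most $N$, and they do not increase from a cell to its children. As the tree has finite height, a cell of rank $k\geq1$ has only countably many descendants of rank $k$. Let $D=\rk(V^\omega)$.

\begin{proposition}\label{prop:dim}
The number $D$ is computable and equals $\dim(\preceq)$. Moreover, one can compute $D$ Markov payoff functions that represent $\preceq$.
\end{proposition}

\subsection{Rank and Dimension}

\begin{lemma}\label{lem:rankdef}
For all $j$ and $k$, the set $\{x\mid\rk(I_j(x))\leq k\}$ is effectively $\omega$-regular. In particular, $D$ is computable.
\end{lemma}

\begin{proof}
We proceed by downward induction on $j$. For $j=N$, the set is $V^\omega$. For $k=0$, the condition says that $r_j(y)=r_j(x)$ implies $y\sim x$. For $j<N$ and $k\geq1$, it says that all children of $I_j(x)$ have rank at most $k$ and that the set
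\[
\{r_{j+1}(y)\mid r_j(y)=r_j(x)\text{ and }\rk(I_{j+1}(y))>k-1\}
\]
is countable. This is definable by the induction hypothesis and Fact~\ref{fact:count}.
\end{proof}

\begin{lemma}\label{lem:lower}
If the restriction of $\preceq$ to a cell $I$ has a representation in $\R^d$, then $\rk(I)\leq d$.
\end{lemma}

\begin{proof}
We again use downward induction on the level. The claim is clear if $I$ is trivial. Otherwise $d\geq1$, and all children of $I$ have rank at most $d$ by induction.

The first coordinate of the representation is nondecreasing. If it is constant on a child, the other coordinates represent that child, whose rank is then at most $d-1$. To each remaining child, associate the open interval between two distinct values that the first coordinate takes on it. The children are convex and disjoint, so these real intervals are pairwise disjoint. There are thus only countably many remaining children, and $\rk(I)\leq d$.
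\end{proof}

\subsection{Construction of the Payoffs}

Each of our payoffs measures how many variants of some reference words are worse than the given play.

\begin{lemma}\label{lem:counting}
From $\omega$-automatic functions $\rho_1,\dots,\rho_C:V^\omega\to V^\omega$, one can compute a Markov payoff function $u$ with the following property. Suppose that $x\preceq y$ and $\rho_c(x)=\rho_c(y)$ for all $c$. Then $u(x)\leq u(y)$. The inequality is strict if $x\prec y$ and some variant $z$ of some $\rho_c(x)$ satisfies $x\preceq z\preceq y$.
\end{lemma}

\begin{proof}
Write $z_{c,h}=h\cdot\rho_c(x)[|h|,\infty)$, and let $\mathbf 1[\cdot]$ be the indicator of a condition. Define
\[
u(x)=\sum_{t\geq0}\frac{\lambda^t}{|V|^t}\sum_{h\in V^t}\sum_{c=1}^C\big(\mathbf 1[z_{c,h}\preceq x]+\mathbf 1[z_{c,h}\prec x]\big).
\]
Under the hypothesis, the words $z_{c,h}$ are the same for $x$ and $y$, and no indicator decreases when $x$ is replaced by $y$. If $x\prec y$ and $x\preceq z\preceq y$, then $x\prec z$ or $z\prec y$. The first indicator of $z$ increases in the former case, and the second one in the latter.

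It remains to see that $u$ is a Markov payoff function. At each step, the chain draws a letter of $V$ uniformly at random. If $h$ is the word drawn during the first $t$ steps, the chain stores the states $q$ and $q'$ that $\A$ reaches on $(h,x[0,t))$ and on $(x[0,t),h)$. Thus $\Xi=Q\times Q$. The lookahead letter $\gamma_t$ consists of $x_t$ and, for each $c$, of two sets of states:
\begin{itemize}
\item the set $F_c$ of states from which $\A$ accepts $(\rho_c(x)[t,\infty),x[t,\infty))$;
\item the set $F'_c$ of states from which $\A$ accepts $(x[t,\infty),\rho_c(x)[t,\infty))$.
\end{itemize}
This lookahead is $\omega$-automatic. We have $z_{c,h}\preceq x$ if and only if $q\in F_c$, and $z_{c,h}\prec x$ if and only if $q'\notin F'_c$. The weight $\sum_c(\mathbf 1[q\in F_c]+\mathbf 1[q'\notin F'_c])$ therefore yields $u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
By Lemmas~\ref{lem:rankdef} and~\ref{lem:lower}, $D$ is computable and $D\leq\dim(\preceq)$. We construct a representation in $\R^D$.

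Fix $k\in\{1,\dots,D\}$. Let $B_k(x)$ be the cell of least level that contains $x$ and has rank at most $k$, and let $b_k(x)$ be its reference. Note that $B_k(b_k(x))=B_k(x)$. Let $W_k(x)$ be the set of references of the descendants of $B_k(x)$ that have rank $k$. This set is countable, and it depends only on $B_k(x)$.

By Lemma~\ref{lem:rankdef}, both the function $b_k$ and the relation ``$r\in W_k(x)$'' are $\omega$-automatic. By Facts~\ref{fact:count} and~\ref{fact:unif}, we can compute $C$ and $\omega$-automatic functions $f_1,\dots,f_C$ such that, for every $p$, each word of $W_k(p)$ is a variant of some $f_c(p)$. Let $u_k$ be the payoff function given by Lemma~\ref{lem:counting} for the functions $\rho_c=f_c\circ b_k$. The words $\rho_c(x)$ depend only on $B_k(x)$, and each word of $W_k(x)$ is a variant of one of them.

We claim that $u=(u_D,\dots,u_1)$ represents $\preceq$. If $x\sim y$, then $x$ and $y$ lie in the same cells, and Lemma~\ref{lem:counting} gives $u(x)=u(y)$.

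Suppose now that $x\prec y$. Let $I$ be the deepest cell that contains both words, $r$ its reference, and $k\geq1$ its rank. For every $k'\geq k$, we have $B_{k'}(x)=B_{k'}(y)$, because this cell is $I$ or an ancestor of $I$. Hence $u_{k'}(x)\leq u_{k'}(y)$ for all $k'\geq k$. By (C3), the level of $I$ is less than $N$, and $x,y$ lie in different children of $I$. By (C2), some variant $z$ of $r$ compares differently with $x$ and $y$, which forces $x\preceq z\preceq y$. Since $r\in W_k(x)$, Lemma~\ref{lem:counting} gives $u_k(x)<u_k(y)$. Therefore $u(x)<_\lex u(y)$.

As $\preceq$ is total, these two implications prove the claim.
\end{proof}

\section{Number of Payoffs}\label{sec:bound}

The height $N$ of the tree of cells is a Ramsey number. In this section, we show that the dimension is much smaller, which completes the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:bound}
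If $\dim(\preceq)=m+1$, then $n\geq2m+1$. For every $m\geq0$, the preorder $\preceq_m$ of Example~\ref{ex:tracks} has dimension $m+1$ and is accepted by a DPW with $2m+1$ states.
\end{proposition}

We extract from the cells a family of words with $m$ levels of significance, and show that $\A$ needs two states for each of these levels. Write $[K]=\{1,\dots,K\}$ and order $[K]^m$ lexicographically. For $a\neq b$ in $[K]^m$, let $\spl(a,b)$ be the first coordinate where they differ. A family of words $(w_a)_{a\in[K]^m}$ is \emph{separated} if it has the following property:
\begin{quote}
Whenever $c<a$ and $\spl(c,a)=i$, some convex set contains all the words $w_b$ with $b_1\dots b_i=a_1\dots a_i$, and contains no variant of $w_c$.
\end{quote}

\begin{lemma}\label{lem:separated}
For every $K$, each cell of rank $m+1$ contains a separated family indexed by $[K]^m$.
\end{lemma}

\begin{proof}
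We use induction on $m$. For $m=0$, take any word of the cell. For $m\geq1$, take a deepest descendant of rank $m+1$. Its children have rank at most $m$. Uncountably many of them have rank $m$, since otherwise the descendant itself would have rank at most $m$.

Choose children $J_1,\dots,J_K$ of rank $m$ one after the other. In $J_k$, choose by induction a separated family indexed by $[K]^{m-1}$, and prefix its indices with $k$. The words chosen before $J_k$ have countably many variants, and these meet only countably many children. We can thus choose $J_k$ so that it contains none of them. The resulting family is separated.
\end{proof}

\begin{lemma}\label{lem:homogeneous}
If $D=m+1$, there is a separated family $(w_a)_{a\in[4]^m}$ with a common factorization in which the type of $(w_a,w_b)$, for $a<b$, depends only on $\spl(a,b)$.
\end{lemma}

\begin{proof}
Take a separated family indexed by $[K]^m$, and a common factorization of it. There are at most $|S|^2$ types, whatever $K$ is. For large $K$, the finite Ramsey theorem thus gives a set $H\subseteq[K]$ of size $4+4^2+\dots+4^m$ such that, for $a,b\in H^m$, the type of $(w_a,w_b)$ depends only on the relative order of the $2m$ entries of $a$ and $b$.

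Divide $H$ into consecutive blocks $H_1<\dots<H_m$ with $|H_i|=4^i$, and let $\iota_i:[4]^i\to H_i$ be the increasing bijection. Map each $a\in[4]^m$ to
\[
\big(\iota_1(a_1),\ \iota_2(a_1a_2),\ \dots,\ \iota_m(a_1\dots a_m)\big).
\]
If $a<b$ and $\spl(a,b)=i$, the two images agree before coordinate $i$, and the image of $a$ is smaller in every coordinate from $i$ on. So the relative order of their entries depends only on $i$. The map preserves both the order and $\spl$, so the corresponding subfamily is separated.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
The bound is clear for $m=0$. For $m\geq1$, take the family of Lemma~\ref{lem:homogeneous}, and let $(s_i,e_i)$ be the type of the pairs $(w_a,w_b)$ with $a<b$ and $\spl(a,b)=i$. Let $q_i$ and $\bar q_i$ be the states that $\A$ reaches from its initial state on factors with profiles $s_i$ and $\bar s_i$. Let $a^*=(4,\dots,4)$, and let $q^*$ be the state reached on the first $t_1$ letters of $(w_{a^*},w_{a^*})$.

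Call a state \emph{$i$-sensitive} if, from this state, $\A$ accepts exactly one of the two profile sequences $e_i^\omega$ and $\bar e_i^{\,\omega}$. We make three observations.

\begin{enumerate}
\item \emph{The states $q_i$ and $\bar q_i$ are distinct and are not $i$-sensitive.} Apply Lemma~\ref{lem:tails} to four words whose indices differ only in coordinate $i$. We get $\langle s_ie_i^\omega\rangle=\langle s_i\bar e_i^{\,\omega}\rangle$, and this value is not $\sim$ because the family is separated. Exchanging the words shows that $\langle\bar s_i\bar e_i^{\,\omega}\rangle$ and $\langle\bar s_ie_i^\omega\rangle$ both have the opposite value. So one of $q_i,\bar q_i$ accepts both sequences and the other rejects both.

\item \emph{For $j>i$, the states $q_j$ and $\bar q_j$ are $i$-sensitive.} Take $c<a<b<b'$ such that $a,b,b'$ differ only in coordinate $j$ and $\spl(c,a)=i$. The word $z=w_b[0,t_1)\cdot w_c[t_1,\infty)$ is a variant of $w_c$. It therefore lies outside a convex set that contains $w_a$ and $w_{b'}$. Hence
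\[
\langle s_je_i^\omega\rangle=\cmp(z,w_{b'})=\cmp(z,w_a)=\langle\bar s_je_i^\omega\rangle,
\]
and this value is not $\sim$. Exchanging the words shows that $\langle\bar s_j\bar e_i^{\,\omega}\rangle$ and $\langle s_j\bar e_i^{\,\omega}\rangle$ both have the opposite value.

\item \emph{The state $q^*$ is $i$-sensitive for every $i$.} Take $c<a^*$ with $\spl(c,a^*)=i$, and let $z=w_{a^*}[0,t_1)\cdot w_c[t_1,\infty)$. By separation, $z\not\sim w_{a^*}$, so $\A$ accepts exactly one of $(z,w_{a^*})$ and $(w_{a^*},z)$. Both runs are in $q^*$ after $t_1$ letters. They continue with $e_i^\omega$ and $\bar e_i^{\,\omega}$, respectively.
\end{enumerate}
It follows that $q_1,\bar q_1,\dots,q_m,\bar q_m,q^*$ are pairwise distinct, so $n\geq2m+1$.

We turn to $\preceq_m$. Its automaton remembers the least track $j\leq m$ on which the two words have differed so far, and the sign of the first difference on that track. This requires $2m$ states, plus one initial state used while tracks $1,\dots,m$ agree. Every run eventually stays in one state. If it is one of the $2m$ states, acceptance is determined by the sign. On the initial state, a loop has priority $2$ if the second word has a $1$ on track $m+1$, priority $1$ if only the first word has one, and priority $0$ otherwise.

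The dimension of $\preceq_0$ is one. For $m\geq1$, fixing the first track partitions $V^\omega$ into uncountably many convex copies of $\preceq_{m-1}$. As in Lemma~\ref{lem:lower}, the first coordinate of any representation is constant on one of these copies. Thus $\dim(\preceq_m)\geq\dim(\preceq_{m-1})+1$, and so $\dim(\preceq_m)\geq m+1$. The first part of the proposition gives equality.
\end{proof}

\section{Cuts and Subgame Perfect Equilibria}\label{sec:cuts}

In this section, we show that the cells locate arbitrary cuts as well as words, and we apply this to games.

\subsection{Coding the Cuts}

\begin{lemma}\label{lem:cutwidth}
For every cut $X$ and every word $r$, the language $L=\{h\mid h\cdot r[|h|,\infty)\in X\}$ has width at most $n$.
\end{lemma}

\begin{proof}
Suppose that $h_0,\dots,h_n\in V^t$ are pairwise not $L$-equivalent. For each $i<j$, choose a suffix $y_{ij}\in V^\omega$ such that exactly one of $h_iy_{ij}$ and $h_jy_{ij}$ is in $X$. Let $F$ be the finite set of all these words, and let $x$ be a greatest element of $F\cap X$. A word of $F$ is in $X$ if and only if it is $\preceq x$.

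There are $i<j$ such that $\A$ reaches the same state on $(h_i,x[0,t))$ and on $(h_j,x[0,t))$. Then $h_iy_{ij}\preceq x$ if and only if $h_jy_{ij}\preceq x$, which contradicts the choice of $y_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Let $X$ be a cut other than $\varnothing$ and $V^\omega$. Say that $X$ \emph{splits} a cell if the cell meets both $X$ and its complement. The cell $V^\omega$ is split, and trivial cells are not. Take a deepest split cell $I$, with level $j<N$ and reference $r$. Let $Z^-$ be the set of variants of $r$ that are in $X$, and $Z^+$ the set of the other variants. Every word $x$ falls into one of the following cases.
\begin{itemize}
\item If $x\notin I$, then $x\in X$ if and only if $x\prec r$, since $I$ is convex and split.
\item If $x\in I$ and $x\preceq z$ for some $z\in Z^-$, then $x\in X$.
\item If $x\in I$ and $z\preceq x$ for some $z\in Z^+$, then $x\notin X$.
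\item The remaining words of $I$ are strictly above $Z^-$ and strictly below $Z^+$. By (C2), they all lie in one child of $I$, which is not split. So one bit $\beta$ determines whether they are in $X$.
\end{itemize}
By Lemma~\ref{lem:cutwidth}, the sets $Z^-$ and $Z^+$ are described by $r$ and the table $\tau$ of a language of width at most $n$. The tuple $p=(j,\beta,r,\tau)$ can be written as one word over a fixed finite alphabet. The four cases then define membership in $X$ by an $\omega$-automatic relation between $p$ and $x$.

We add two parameters for $\varnothing$ and $V^\omega$. Every cut is now a section of the relation. Being downward closed is a definable property of a section, so we can replace all other sections by $\varnothing$.
\end{proof}

\subsection{Thresholds for SPEs}

Consider a finite graph on $V$ in which every vertex has a successor and is owned by one of finitely many players. Plays are the infinite paths, and histories are the finite ones. Each player $i$ has an $\omega$-automatic total preorder $\preceq_i$. A strategy of player $i$ chooses a successor after each history that ends in one of his vertices. A strategy profile is an NE if every outcome that a player $i$ can obtain by deviating alone is $\preceq_i$ the outcome of the profile.

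In the subgame after a history $h$, player $i$ compares $x$ and $y$ as he compares $hx$ and $hy$. A profile is an SPE if it induces an NE in every subgame. For a history $hv$, define
\[
U_i(h,v)=\{x\mid h\rho\preceq_i hx\text{ for some SPE outcome $\rho$ from $v$ in the subgame after $h$}\}.
\]
These sets play the role of the optimal punishments of Abreu~\cite{Abreu88} and of the requirements used for mean-payoff games in~\cite{BRB22}. The first item below is the standard argument from those settings. The second one replaces their real thresholds by words.

\begin{corollary}
In a game where all preferences are $\omega$-automatic total preorders, the following hold.
\begin{enumerate}
\item A play $\pi$ is an SPE outcome from $\pi_0$ if and only if $\pi[t+1,\infty)\in U_i(\pi[0,t+1),v)$ for every position $t$ and every successor $v\neq\pi_{t+1}$ of $\pi_t$, where $i$ owns $\pi_t$.
\item The set $U_i(h,v)$ depends only on $i$, $v$, and the states that the players' automata reach on $(h,h)$. It is a section of an $\omega$-automatic relation that can be computed from these data.
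\end{enumerate}
Hence finitely many infinite words determine the set of SPE outcomes.
\end{corollary}

\begin{proof}
Write $h=\pi[0,t+1)$. If $\pi$ is the outcome of an SPE, this SPE induces an SPE from $v$ in the subgame after $h$, with some outcome $\rho$. Player $i$ obtains $h\rho$ by deviating once, so $h\rho\preceq_i\pi$.

Conversely, suppose that $\pi$ satisfies the condition. The players follow $\pi$, and after a first deviation to $hv$ they switch to an SPE whose outcome $\rho$ satisfies $h\rho\preceq_i\pi$. This profile is an NE in every subgame off $\pi$. A player $i$ who leaves $\pi$ at $hv$ obtains a play that is $\preceq_i h\rho$, and thus $\preceq_i\pi$. So the profile is an SPE.

For the second item, the preferences in the subgame after $h$ are accepted by the players' automata, started in the states reached on $(h,h)$. They are again $\omega$-automatic total preorders. The set $U_i(h,v)$ is the complement of a cut of the preorder of player $i$, so Theorem~\ref{thm:cuts} applies.
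\end{proof}

\section{Conclusion}

We have shown that an $\omega$-automatic total preorder is a lexicographic combination of finitely many expected discounted sums with $\omega$-regular lookahead. The least number of payoffs is computable, and its largest possible value is $\lfloor(n+1)/2\rfloor$ for a DPW with $n$ states. Games with such preferences are therefore games with lexicographic real payoffs, just as games with $\omega$-recognizable preferences are games with finitely many payoffs.

Two questions remain. First, our algorithm applies uniformization once per level of the tree of cells, and we claim no elementary bound on its running time. The exact complexity of computing the dimension, or of deciding whether a utility function exists, is still to be determined. Second, we do not characterize the tuples of Markov payoff functions whose lexicographic comparison is $\omega$-automatic. A syntactic class of payoffs that captures exactly these preorders would give a converse to Theorem~\ref{thm:main}.

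\end{document}
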